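\documentclass[final]{siamart250211}
\usepackage{mathtools,amsfonts,algorithmic}
\numberwithin{theorem}{section}
\newsiamthm{example}{Example}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\rel}{\operatorname{rel}}
\newcommand{\uB}{\overline{u}}
\newcommand{\bB}{\overline{b}}

\title{A Conflict Between Accuracy and Structured Backward Stability for Unitary Hessenberg Eigensolvers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The square-root-free unitary core-chasing algorithm of Esquivel-Rosado, Aurentz, Barbarino, and Quintana is backward stable, but its turnover is not backward stable in a strict structured sense. We study the distance from the input to an exactly unitary upper Hessenberg matrix having all of the computed eigenvalues, where each eigenvalue is returned as one complex floating-point number and then scaled to modulus one. For fixed dimension $n\geq4$, sufficiently small unit roundoff $\mu$, and $1\leq K\leq\mu^{-1/8}$, we construct an input on which every answer with forward error at most $K\mu$ has structured backward error at least $c_nK^{-4}\mu^{1/\lfloor(n-1)/3\rfloor}$. So no backward stable algorithm achieves a positive power of $\mu$ that is independent of the dimension. An algorithm that gives up some accuracy can. Twisting the core transformations by one random parameter, and then calling any solver with sufficiently small forward error $\epsilon$, gives structured backward error $O(n^{13/3}\epsilon^{2/3}/p)$ with probability at least $1-p$. No exponent larger than $2/3$ is attainable in every dimension. The upper bound follows from an exact formula for the average of a condition number over all twists.
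\end{abstract}

\section{Introduction}

A fast algorithm for unitary upper Hessenberg matrices never handles a general matrix. It reads $O(n)$ parameters, updates them, and returns $n$ numbers near the unit circle. One would therefore like these numbers to be the eigenvalues of a nearby matrix of the same kind, a property that Bunch called strong stability \cite{bunch}. It is natural to expect that the most accurate algorithms come closest to having this property. We will see that they do not.

The unitary QR algorithm is due to Gragg \cite{gragg}. Stewart analyzed the rounding errors of a stabilized version \cite{stewart}, and a backward stable core-chasing formulation was given in \cite{amvw}. Recently, Esquivel-Rosado, Aurentz, Barbarino, and Quintana \cite{eabq} derived a square-root-free core-chasing algorithm and proved that it is backward stable. They also showed that the output of a turnover need not be the exact turnover of any input of the prescribed form. Their example concerns a single turnover and relies on the computed core transformations being only nearly-unitary. It does not say what can be achieved for the eigenvalues once the unitary defects are scaled away, or what a different algorithm could achieve.

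Structured backward errors of individual eigenpairs are well understood for many classes of matrices \cite{hh,tisseur}. Here one perturbation must account for all $n$ eigenvalues at once. Wilkinson's matrices with nearly equal eigenvalues \cite{wilkinson} indicate one difficulty: an unreduced matrix has no multiple eigenvalue, but rounding can create one. That difficulty might seem to be curable by moving the computed eigenvalues a few units in the last place. Our first result shows that no such cure exists.

In Section~\ref{sec2} we define the structured backward error and show how to embed a small tridiagonal matrix in a nearly diagonal unitary one.

In Section~\ref{sec3} we prove the lower bound for accurate answers. Let $n\geq4$ be fixed, let $\mu$ be small, and let $1\leq K\leq\mu^{-1/8}$. On some input, every list of floating-point numbers within $K\mu$ of the true eigenvalues has structured backward error at least $c_nK^{-4}\mu^{1/\lfloor(n-1)/3\rfloor}$. The exponent tends to zero as $n$ grows. The result applies to the algorithm of \cite{eabq}, to every other backward stable algorithm, and also to symmetric tridiagonal matrices.

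In Section~\ref{sec4} we study the \emph{twist} $u_k\mapsto e^{ik(n-k)t}u_k$ of the core transformations. We introduce a condition number for moving the eigenvalues by structured perturbations. It can be arbitrarily large, but its average over $t$ is exactly $(n^3-n)/6$ for every unreduced matrix.

Finally, in Section~\ref{sec5} we show that a small random twist, followed by any backward stable solver, has structured backward error $O(\mu^{2/3})$ with any fixed probability less than one. The constant is polynomial in $n$ whenever the solver's is. A second example shows that $2/3$ is the largest exponent valid in all dimensions.

\section{Structured Backward Error}
\label{sec2}

We use binary floating-point numbers with unit roundoff $\mu$ and ignore underflow. Unmarked norms are $2$-norms. The constants in $O(\cdot)$ may depend on $n$, except where the dependence on $n$ is displayed.

\subsection{Core transformations}
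Up to a diagonal unitary similarity, a unitary upper Hessenberg matrix is a product $U=U_1\cdots U_n$ of core transformations \cite{amvw,eabq}. For $k<n$, the matrix $U_k$ differs from the identity only in rows and columns $k$ and $k+1$, where it equals
\[
[U_k]=\begin{bmatrix}u_k&-v_k\\ v_k&\uB_k\end{bmatrix},
\qquad |u_k|^2+v_k^2=1,\quad v_k\geq0 .
\]
The last factor is $U_n=\operatorname{diag}(1,\ldots,1,u_n)$ with $|u_n|=1$. Multiplying out shows that the $(k+1,k)$ entry of $U$ is $v_k$, that the $(k,k)$ entry is $\uB_{k-1}u_k$ with $u_0=1$, and that the $k$th leading principal minor is $u_k$. If every $v_k$ is positive, then $U$ is \emph{unreduced} and its eigenvalues are simple.

A \emph{floating-point input} is obtained by rounding the $u_k$ and $v_k$. It represents the unitary matrix that results from normalizing the rounded parameters. Storing $v_k^2$ instead of $v_k$ makes no difference below.

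\subsection{Measuring the error}
Let $\Lambda$ be a list of $n$ nonzero complex numbers. The \emph{forward error} $\err(U,\Lambda)$ is the least $r$ such that $\Lambda$ can be paired with the eigenvalues of $U$ at distances at most $r$. If $\Lambda$ is the spectrum of $U+E$, then the Bauer--Fike theorem and continuity give $\err(U,\Lambda)\leq2n\|E\|$. Hence a backward stable algorithm has forward error $O(\mu)$.

The \emph{structured backward error} $\eta(U,\Lambda)$ is the least $r$ such that $\big||\lambda|-1\big|\leq r$ for all $\lambda\in\Lambda$ and the numbers $\lambda/|\lambda|$ are the eigenvalues of a unitary upper Hessenberg matrix $U'$ with $\|U'-U\|\leq r$. The matrix $U'$ must be exactly unitary, but its subdiagonal may be complex. For unreduced $U$ we also use the distance
\[
\rel(U,U')=\max_k\left\{|U'_{kk}-U_{kk}|,\ \frac{|v_k'-v_k|}{v_k}\right\}\leq\frac{\|U'-U\|}{\min_kv_k},
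\]
where $v_k'=|U'_{k+1,k}|$.

Only one property of the output format is needed. Put $\zeta=e^{i\pi/4}$ and $\nu=\mu/\sqrt2$.

\begin{lemma}[Angles of Floating-Point Numbers]\label{lem:grid}
If $\lambda=|\lambda|\zeta e^{ix}$ is a complex floating-point number with $|x|\leq1/10$ and $\big||\lambda|-1\big|\leq1/10$, then $x$ is within $|x|\,\big||\lambda|-1\big|+|x|^3$ of $\nu\mathbb Z$.
\end{lemma}
\begin{proof}
Both $\re\lambda$ and $\im\lambda$ lie in $[1/2,1)$, so they are multiples of $\mu$. Hence $|\lambda|\sin x=(\im\lambda-\re\lambda)/\sqrt2$ belongs to $\nu\mathbb Z$.
\end{proof}

\subsection{Embedding a tridiagonal matrix}
The next lemma produces a cluster of $\ell$ eigenvalues governed by a prescribed $\ell\times\ell$ tridiagonal matrix. Each off-diagonal entry of that matrix is essentially a product of $m$ of the $v_k$, which makes it hard to change. The matrix $H$ in the proof is the effective Hamiltonian of degenerate perturbation theory \cite{cloizeaux}.

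\begin{lemma}[Embedding]\label{lem:embed}
Let $\ell\geq2$, $m\geq1$ and $(\ell-1)m<n$. There is $c>0$ such that, for all $d\in[-c,c]^\ell$ and $\beta\in(0,c]^{\ell-1}$, there is a unitary upper Hessenberg matrix $U$ with $\min_kv_k\geq c\min_j\beta_j^{1/m}$ and the following property. If $U'$ is unitary upper Hessenberg and $\rel(U,U')\leq c$, then $U'$ has $\ell$ eigenvalues $\zeta e^{ix_j}$ within $1/2$ of $\zeta$, and the rest lie within $1/2$ of $-\zeta$. The angles $x_j$ are the eigenvalues of a Hermitian matrix $H'$ with positive subdiagonal and
\begin{gather*}
H'_{jj}=d_j+O(\|U'-U\|),\qquad H'_{j+1,j}=\beta_j\big(1+O(\rel(U,U'))\big),\\
H'_{lj}=O(\beta_j\cdots\beta_{l-1})\quad(l>j).
\end{gather*}
\end{lemma}
\begin{proof}
For real $\alpha_k$ and small real $v_k$, let $U(\alpha,v)$ be the product of core transformations with $u_k=e^{i(\alpha_1+\cdots+\alpha_k)}\sqrt{1-v_k^2}$, where $v_n=0$. Its diagonal entries have arguments $\alpha_k$. Put $s_j=(j-1)m+1$ for $1\leq j\leq\ell$. We work near the base point at which $v=0$ and $U$ is diagonal, with $\zeta$ in the positions $s_j$ and $-\zeta$ elsewhere.

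Let $P$ be the spectral projector for the eigenvalues near $\zeta$. Let $\psi(z)$ equal $-i\log(z/\zeta)$ near $\zeta$ and $0$ near $-\zeta$. Define
\[
E=[e_{s_1},\ldots,e_{s_\ell}],\qquad G=E^*PE,\qquad H=G^{-1/2}E^*\psi(U)E\,G^{-1/2}.
\]
The columns of $PEG^{-1/2}$ are an orthonormal basis for the range of $P$. So $H$ is Hermitian and its eigenvalues are the angles $x_j$. It is real analytic in $(\alpha,v)$, and $H_{jj}=\alpha_{s_j}-\pi/4$ when $v=0$.

If $v_k=0$ for some $s_j\leq k<s_l$, then $U$, $G$ and $H$ are block diagonal and $H_{lj}=0$. Therefore
\begin{equation}\label{eq:divide}
H_{lj}=v_{s_j}v_{s_j+1}\cdots v_{s_l-1}\;q_{lj}(\alpha,v)\qquad(l>j)
\end{equation}
with $q_{lj}$ analytic. The entries of $G^{-1/2}$ and $E^*\psi(U)E$ are divisible by the same products. At the base point $G=I$ and $\psi(U)=0$, so there $q_{j+1,j}$ equals the corresponding quotient for the $(s_{j+1},s_j)$ entry of $\psi(U)$. By Cramer's rule for the resolvent of a Hessenberg matrix, that quotient is the residue at $\zeta$ of
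\[
\frac{\psi(z)}{(z-\zeta)^2(z+\zeta)^{m-1}},
\]
which has modulus $2^{1-m}\neq0$.

Now set $v_k=\delta_j$ for $s_j\leq k<s_{j+1}$ and $v_k=\delta_{\ell-1}$ for $s_\ell\leq k<n$. Keep the $\alpha_k$ at their base values except in the positions $s_j$. The map from the $\alpha_{s_j}$ and $\delta_j$ to the numbers $H_{jj}$ and $\delta_j|q_{j+1,j}|^{1/m}$ has an invertible triangular Jacobian at the base point. By the inverse function theorem we can make $H_{jj}=d_j$ and $|H_{j+1,j}|=\beta_j$, with $\delta_j$ comparable to $\beta_j^{1/m}$. This defines $U$.

The matrix $U'$ is diagonally similar to $U(\alpha',v')$, where $v'_k=|U'_{k+1,k}|$ and the distance from $(\alpha',v')$ to $(\alpha,v)$ is both $O(\|U'-U\|)$ and $O(\rel(U,U'))$. Take $H'=H(\alpha',v')$ and make its subdiagonal positive by a diagonal unitary similarity. The estimates follow from \eqref{eq:divide}.
\end{proof}

\section{A Lower Bound for Accurate Eigenvalues}
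\label{sec3}

Lemma~\ref{lem:embed} lets us hold the off-diagonal entries of a tridiagonal matrix almost fixed, but it leaves the diagonal free. Ordinarily this freedom is enough to widen any gap in the spectrum. We now construct a gap that cannot be changed appreciably without moving some eigenvalue by a much larger amount.

\subsection{A rigid gap}
For $L$ large, $g=L^4$ and $L\leq b\leq2L$, let
\[
J_0=\begin{bmatrix}-g&g&&\\ g&-g&b&\\ &b&-2g&2g\\ &&2g&-2g\end{bmatrix}.
\]
Each $2\times2$ diagonal block has largest eigenvalue $0$, and its two eigenvalues are as close as its off-diagonal entry allows. If the lower eigenvalue of a block is held fixed, then the upper one can only increase. If the sum of the two upper eigenvalues is also held fixed, then neither can move.

To make this precise we use the quadratic residual bound \cite{lili}. It says that deleting the off-diagonal blocks $E$ and $E^*$ of a $2\times2$ block Hermitian matrix moves each ordered eigenvalue by at most $\|E\|^2/\gamma$, where $\gamma$ is the distance between the spectra of the diagonal blocks.

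\begin{lemma}[Rigidity]\label{lem:rigid}
For sufficiently large $L$, the eigenvalues of $J_0$ are within $O(L^{-2})$ of
\begin{equation}\label{eq:four}
-4g,\quad-2g,\quad-b/2,\quad b/2 .
\end{equation}
Let $J$ be any real symmetric tridiagonal $4\times4$ matrix with
\[
|J_{21}-g|\leq1,\qquad|J_{32}-b|\leq1/L,\qquad|J_{43}-2g|\leq1 ,
\]
whose eigenvalues $x_1\leq\cdots\leq x_4$ are within $1$ of \eqref{eq:four}. Then $x_4-x_3=b+O(1/L)$. The constants are absolute.
\end{lemma}
\begin{proof}
Let $a_-<a_+$ and $a'_-<a'_+$ be the eigenvalues of the upper and lower $2\times2$ diagonal blocks of $J$. Then
\begin{equation}\label{eq:blocks}
\begin{split}
(a_+-a_-)^2&=4J_{21}^2+(J_{11}-J_{22})^2,\\
(a'_+-a'_-)^2&=4J_{43}^2+(J_{33}-J_{44})^2 .
\end{split}
\end{equation}
By Weyl's inequality, the four block eigenvalues are within $O(L)$ of $-4g,-2g,0,0$ in some order. By \eqref{eq:blocks}, the two near zero belong to different blocks and $a'_+-a'_-\geq4g-2$. Thus $a_+$ and $a'_+$ are $O(L)$, $a_-=-2g+O(L)$, and $a'_-=-4g+O(L)$.

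Write $J$ in the eigenbases of its two blocks. The off-diagonal entries are then $O(L)$. Two applications of the quadratic residual bound show that the $x_j$ are within $O(L^2/g)=O(L^{-2})$ of the eigenvalues of
\[
[\,a'_-\,]\oplus[\,a_-\,]\oplus\begin{bmatrix}a_+&y\\ y&a'_+\end{bmatrix}.
\]
Here $y$ is $J_{32}$ times the product of one component from each of the unit eigenvectors for $a_+$ and $a'_+$. The same computation applies to $J_0$, for which $a_+=a'_+=0$, $a_-=-2g$, $a'_-=-4g$ and $y=b/2$. This proves the first claim.

For $J$ we obtain $a_-=-2g+O(1)$, $a'_-=-4g+O(1)$ and $a_++a'_+=O(1)$. By \eqref{eq:blocks},
\[
a_+\geq a_-+2J_{21}\geq-O(1),\qquad a'_+\geq a'_-+2J_{43}\geq-O(1).
\]
Hence $a_+$ and $a'_+$ are both $O(1)$. Returning to \eqref{eq:blocks}, the differences $J_{11}-J_{22}$ and $J_{33}-J_{44}$ are $O(\sqrt g)$. The two eigenvectors are therefore $(1,1)^T/\sqrt2+O(L^{-2})$, and $y=b/2+O(1/L)$. Finally,
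\[
x_4-x_3=\sqrt{(a_+-a'_+)^2+4y^2}+O(L^{-2})=b+O(1/L),
\]
as claimed.
\end{proof}

\subsection{The lower bound}
We now scale $J_0$ so that its rigid gap is halfway between two gaps that floating-point numbers can represent.

\begin{theorem}[Structured Backward Error of Accurate Eigenvalues]\label{thm:accurate}
Let $n\geq4$ and $m=\lfloor(n-1)/3\rfloor$. There is $c>0$, depending only on $n$, such that for $\mu\leq c$ and $1\leq K\leq\mu^{-1/8}$ there is an unreduced floating-point input $U$ with the following property. Let $\Lambda$ be any list of complex floating-point numbers with $\err(U,\Lambda)\leq K\mu$. Then every unitary upper Hessenberg matrix $U'$ with eigenvalues $\lambda/|\lambda|$, $\lambda\in\Lambda$, satisfies $\rel(U,U')\geq cK^{-4}$, and
\[
\eta(U,\Lambda)\geq cK^{-4}\mu^{1/m}.
\]
\end{theorem}
\begin{proof}
Put $\phi=C_1K\mu$ and $L=C_2K$. We choose $C_1$ large, then $C_2$ large, and then $c$ small, all depending only on $n$. Choose $b\in[L,2L]$ with $\phi b\in\nu(\mathbb Z+\tfrac12)$. Since $K^7\mu\leq\mu^{1/8}$, we may assume that $\phi L^6\leq1$.

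Apply Lemma~\ref{lem:embed} with $\ell=4$, taking $d$ and $\beta$ to be the diagonal and subdiagonal of $\phi J_0$. Call the resulting matrix $U^0$, and let $U$ be obtained by rounding its parameters. Both $\|U-U^0\|$ and $\rel(U^0,U)$ are $O(\mu)$.

Suppose that $\rel(U,U')<cK^{-4}$. Since $\mu\leq\mu^{1/2}K^{-4}$, taking $c$ small makes $\rel(U^0,U')$ an arbitrarily small multiple of $L^{-4}$. Let $H'$ be given by Lemma~\ref{lem:embed}, and let $J$ be the tridiagonal part of $H'/\phi$. The subdiagonal of $J$ satisfies the hypotheses of Lemma~\ref{lem:rigid}. The entries of $H'$ outside the band are $O(\phi^2gb)=O(\phi/L)$. So the four angles of $U'$ are within $O(\phi/L)$ of the eigenvalues of $\phi J$.

In the same way, the four angles of $U^0$ are within $O(\phi/L)$ of the eigenvalues of $\phi J_0$, and hence of $\phi$ times the numbers \eqref{eq:four}. Because $\err(U,\Lambda)\leq K\mu$, the angles of $U'$ and $U^0$ differ by $O(K\mu)$, which is at most $\phi/2$ for large $C_1$. For large $C_2$, the eigenvalues of $J$ are therefore within $1$ of \eqref{eq:four}.

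By Lemma~\ref{lem:rigid}, the two largest of the four angles of $U'$ differ by
\[
\phi b+O(\phi/L)=\phi b+O(C_1\mu/C_2).
\]
For large $C_2$ this is within $\nu/4$ of $\phi b$, so it is at least $\nu/4$ away from $\nu\mathbb Z$. On the other hand, these two angles have size $O(L\phi)$ and belong to floating-point numbers whose moduli are within $K\mu$ of $1$. By Lemma~\ref{lem:grid}, their difference is within $O(L\phi K\mu+L^3\phi^3)=o(\mu)$ of $\nu\mathbb Z$. This is a contradiction.

Hence $\rel(U,U')\geq cK^{-4}$. Every $v_k$ is at least a constant times $\mu^{1/m}$, so the bound on $\eta$ follows after decreasing $c$.
\end{proof}

Theorem~\ref{thm:accurate} concerns every possible answer, so neither randomization nor extra internal precision avoids it. For a backward stable algorithm, $K$ depends only on $n$. Its worst-case structured backward error is then at least of order $\mu^{1/2}$ for $n=7$, $\mu^{1/3}$ for $n=10$, and so on. In the distance $\rel$, the error does not tend to zero with $\mu$ even for $n=4$.

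\subsection{Connection to symmetric tridiagonal matrices}
The same obstruction is present in the symmetric problem.

\begin{corollary}[Accurate Eigenvalues of Tridiagonal Matrices]
Theorem~\ref{thm:accurate} holds for real symmetric tridiagonal inputs of norm at most $1$, where $\Lambda$ is a list of real floating-point numbers and $U'$ is any real symmetric tridiagonal matrix with spectrum $\Lambda$.
\end{corollary}
\begin{proof}
In Lemma~\ref{lem:embed}, let $\alpha_k$ and $v_k$ be the diagonal and subdiagonal entries. Replace $\pm\zeta$ by $\pm3/4$, and take $\psi(z)=z-3/4$ near $3/4$. The proof is unchanged, with the residue again nonzero. Floating-point numbers near $3/4$ are multiples of $\mu$, so the proof of Theorem~\ref{thm:accurate} applies with $\nu=\mu$.
\end{proof}

\section{Twisting the Core Transformations}
\label{sec4}

To get around Theorem~\ref{thm:accurate}, an algorithm must move the eigenvalues by much more than $\mu$. In this section we show that a single family of perturbations, the same for all inputs, is suitable. Let $n\geq2$ and put
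\[
n_k=k(n-k),\qquad N=\sum_{k=1}^{n-1}n_k=\frac{n^3-n}{6}.
\]
The \emph{twist} $U^t$ of $U$ has parameters $u_k^t=e^{in_kt}u_k$ and the same $v_k$. Comparing leading principal minors and the moduli of the subdiagonal entries shows that $U^t$ is diagonally unitarily similar to $D_tU$, where
\[
D_t=\operatorname{diag}\big(e^{i(n+1-2k)t}\big)_{k=1}^n .
\]

We fix $u_n$ and regard $(u_k,v_k)_{k<n}$ as a point of $M$, the product of $n-1$ unit spheres with its Riemannian product metric. Twisting is an isometry of $M$. In this section all $v_k$ are positive, so $u=(u_1,\ldots,u_{n-1})$ is a coordinate ranging over the open polydisc. For a tangent vector $\xi$, we write $\xi_k=du_k(\xi)$, and $\|\xi\|$ is its length in $M$.

\subsection{Derivatives of the eigenvalues}
Label the eigenvalues locally as $e^{i\theta_j}$, with unit eigenvectors $x_j$. For a constant vector $f\in\mathbb R^n$, define
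\[
h=\sum_jf_j\theta_j,\qquad F=\sum_jf_jx_jx_j^*,\qquad
\Gamma_k=\sum_{j\leq k<l}|F_{lj}|^2,\qquad\Gamma=\sum_{k=1}^{n-1}\Gamma_k,
\]
with $\Gamma_0=\Gamma_n=0$. The Hermitian matrix $F$ commutes with $U$. Passing it through the core transformations gives
\[
W_k=U_1\cdots U_{k-1},\qquad F^{(k)}=W_k^*FW_k,\qquad b_k=F^{(k)}_{k+1,k},\qquad a_k=b_k/v_k ,
\]
where $F^{(1)}=F^{(n+1)}=F$.

The $j$th column of $W_k$ is $Ue_j$ for $j<k$ and $e_j$ for $j>k$. So $F^{(k)}$ and $F$ have the same diagonal entries in the positions $j\neq k$, and by the trace also in position $k$. The first $j$ columns of $W_k$ span either $\operatorname{span}(e_1,\ldots,e_j)$ or its image under $U$. So $F^{(k)}$ and $F$ also have the same sums $\Gamma_j$. In particular, $|b_k|^2\leq\Gamma_k$.

\begin{lemma}[Gradient]\label{lem:grad}
For $1\leq k<n$,
\begin{equation}\label{eq:diag}
2\re(u_ka_k)=F_{kk}-F_{k+1,k+1},\qquad F^{(k+1)}_{k+1,k}=-\bB_k .
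\end{equation}
Moreover,
\begin{equation}\label{eq:grad}
dh=2\sum_k\im(a_k\,du_k).
\end{equation}
\end{lemma}
\begin{proof}
Put $\delta_k=F_{kk}-F_{k+1,k+1}$. The $(k,k)$ and $(k+1,k)$ entries of $F^{(k+1)}=U_k^*F^{(k)}U_k$ are
\[
F_{kk}-v_k^2\delta_k+2v_k\re(u_kb_k)\qquad\text{and}\qquad u_k^2b_k-v_k^2\bB_k-u_kv_k\delta_k .
\]
The first equals $F_{kk}$, which gives the first identity in \eqref{eq:diag}. Substituting it in the second gives the other.

First-order perturbation theory gives $i\,dh=\tr(F\,dU\,U^*)=\sum_k\tr(F^{(k)}dU_k\,U_k^*)$. Multiplying the $2\times2$ blocks,
\[
dh=\sum_k\Big(\delta_k\im(\uB_k\,du_k)+2\im\big(b_k(v_k\,du_k-u_k\,dv_k)\big)\Big).
\]
By \eqref{eq:diag} and $v_k\,dv_k=-\re(\uB_k\,du_k)$, the $k$th term is $2(|u_k|^2+v_k^2)\im(a_k\,du_k)$.
\end{proof}

\subsection{Isospectral curves}
The curves in the next lemma are the continuous QR flows \cite{symes}, known in this setting as Schur or Ablowitz--Ladik flows \cite{ag,kn}. Together, \eqref{eq:grad} and the first formula in \eqref{eq:flow} express their known Hamiltonian structure \cite{kn}. We derive what we need directly from the core transformations.

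\begin{lemma}[Isospectral Curves]\label{lem:flow}
For each $f$ there is a smooth curve through $u$ along which the eigenvalues are constant, and along which the derivatives at $u$ satisfy
\begin{gather}
\dot u_k=2v_k\bB_k,\qquad\dot F_{kk}=2(\Gamma_k-\Gamma_{k-1}),\label{eq:flow}\\
|v_k\dot a_k|\leq\Gamma_{k-1}+\Gamma_{k+1},\qquad
\re(u_k\dot a_k)=2\Gamma_k-\Gamma_{k-1}-\Gamma_{k+1}-2|b_k|^2.\label{eq:second}
\end{gather}
\end{lemma}
\begin{proof}
Let $\exp(sF^{(k)})=Q_kR_k$ be the QR factorization with positive diagonal. Since $F^{(k)}U_k=U_kF^{(k+1)}$, we can define
\[
U_k(s)=Q_k^*U_kQ_{k+1}=R_kU_kR_{k+1}^{-1}.
\]
For $k<n$ this matrix is unitary, and it is upper triangular apart from a positive $(k+1,k)$ entry. Its determinant and its diagonal entries outside positions $k$ and $k+1$ are positive. Hence it is a core transformation of the same form as $U_k$. Similarly, $U_n(s)=U_n$. The product of these factors is $Q_1^*UQ_1$, so the eigenvalues are constant, and $F^{(k)}(s)=Q_k^*F^{(k)}Q_k$.

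At $s=0$ the $(j,l)$ entry of $\dot Q_k$ is $\sgn(j-l)F^{(k)}_{jl}$. The $(k,k)$ entry of $\dot U_k=U_k\dot Q_{k+1}-\dot Q_kU_k$ is therefore $2v_k\bB_k$, by \eqref{eq:diag}. It follows that $\dot v_k=v_k(F_{k+1,k+1}-F_{kk})$. Writing $G=F^{(k)}$, the equation $\dot G=G\dot Q_k-\dot Q_kG$ reads
\[
\dot G_{jj'}=\sum_l\big(\sgn(l-j)+\sgn(l-j')\big)G_{jl}G_{lj'} .
\]
Its diagonal gives the second formula in \eqref{eq:flow}. In its $(k+1,k)$ entry, the terms $l=k$ and $l=k+1$ add up to $a_k\dot v_k$. Hence
\[
v_k\dot a_k=2\sum_{l>k+1}G_{k+1,l}G_{lk}-2\sum_{l<k}G_{k+1,l}G_{lk}.
\]
The inequality $2|xy|\leq|x|^2+|y|^2$ bounds these two terms by $\Gamma_{k+1}$ and $\Gamma_{k-1}$. The last formula follows by differentiating the first identity in \eqref{eq:diag} and using \eqref{eq:flow}.
\end{proof}

Write $b(f)=(b_1,\ldots,b_{n-1})^T$, which is linear in $f$. If $b(f)=0$, then $\dot u=0$, and so $\dot F=0$. By \eqref{eq:flow} all $\Gamma_k$ vanish, and by \eqref{eq:diag} $F$ is a multiple of the identity. Thus the kernel of $b$ consists exactly of the constant vectors. Next, the function $h$ for any $f'$ is constant along the curve for $f$. By \eqref{eq:grad} and \eqref{eq:flow}, this says that $b(f)^*b(f')$ is real.

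We can therefore choose $f^1,\ldots,f^{n-1}\in\mathbb R^n$ so that
\[
Z=[\,b(f^1),\ldots,b(f^{n-1})\,]
\]
is unitary at a given point $u$. Our condition number is
\[
\kappa(u)=\sum_{r=1}^{n-1}\Gamma(f^r).
\]
This is the trace of the nonnegative quadratic form $\Gamma$ with respect to the form $\|b\|^2$, both taken modulo constant vectors. So it does not depend on the choices, and
\begin{equation}\label{eq:kappa}
\Gamma(f)\leq\kappa\,\|b(f)\|^2\qquad\text{for all }f\in\mathbb R^n.
\end{equation}

\subsection{An averaging identity}
Let $\sigma_j$ be the $j$th elementary symmetric function of the eigenvalues. Using Wirtinger derivatives, define
\[
\Delta(u)=\det\left[\frac{\partial\sigma_j}{\partial u_k}\right]_{j,k=1}^{n-1}.
\]
The argument of $\Delta$ is a Maslov phase in the sense of Arnold \cite{arnold}, and such phases were studied for the Toda lattice in \cite{fr}. The point of the next lemma is that the twist increases this phase, up to a constant drift, and that no other perturbation changes it much faster. The positivity is analogous to that of optical Lagrangian manifolds \cite{chekanov}.

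\begin{lemma}[Phase]\label{lem:phase}
The function $\Delta$ has no zeros in the open polydisc. A smooth branch $\Psi$ of its argument satisfies
\[
\frac{d}{dt}\Psi(u^t)=\kappa(u^t)-N,\qquad|d\Psi(\xi)|\leq3\kappa\,\|\xi\| .
\]
\end{lemma}
\begin{proof}
Choose the $f^r$ at a given point and then keep them fixed. The corresponding functions $h^r$ are coordinates on the hyperplane on which $\sum_j\theta_j$ is constant. By \eqref{eq:grad}, $\partial h^r/\partial u_k=-ib_k(f^r)/v_k$, so
\[
\Delta=\det\left[\frac{\partial\sigma_j}{\partial h^r}\right]\frac{(-i)^{n-1}\det Z}{v_1\cdots v_{n-1}} .
\]
The columns in the first determinant are linearly independent over $\mathbb R$, because the eigenvalues are simple. They lie in the space defined by $\sigma_{n-j}=u_n\overline{\sigma}_j$, which is the fixed space of an antilinear involution of $\mathbb C^{n-1}$. The first determinant is therefore a nonzero real multiple of a constant. Hence $\Delta\neq0$, the branch $\Psi$ exists on the whole polydisc, and $\Psi-\arg\det Z$ is locally constant.

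At the given point $Z$ is unitary, so $d\Psi=\im\tr(Z^*dZ)$. Using $b_k=v_ka_k$ and \eqref{eq:flow},
\[
d\Psi(\xi)=\frac12\sum_r\sum_k\im\big(\dot u_k\,da_k(\xi)\big)=\frac12\sum_r\sum_k\im(\dot a_k\xi_k),
\]
where $a_k$ and the dots refer to $f^r$. The second equality is the symmetry of the Hessian of $h^r$, which by \eqref{eq:grad} is the bilinear form $2\sum_k\im(\xi'_k\,da_k(\xi))$.

For the twist, $\xi_k=in_ku_k$. Insert \eqref{eq:second} and sum by parts, using $n_0=n_n=0$ and $2n_k-n_{k-1}-n_{k+1}=2$. This gives
\[
d\Psi(\xi)=\sum_r\Big(\Gamma(f^r)-\sum_kn_k|b_k(f^r)|^2\Big)=\kappa-N,
\]
because the rows of $Z$ have unit length.

For a general $\xi$ with $\|\xi\|\leq1$, write $\dot a_k\xi_k=v_k^2\dot a_k\xi_k+(u_k\dot a_k)(\uB_k\xi_k)$. Since $\re(\uB_k\xi_k)=-v_k\,dv_k(\xi)$,
\begin{align*}
|\im(\dot a_k\xi_k)|&\leq|v_k\dot a_k|\big(v_k|\xi_k|+|u_k||dv_k(\xi)|\big)+|\re(u_k\dot a_k)|\\
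&\leq2(\Gamma_{k-1}+\Gamma_k+\Gamma_{k+1}).
\end{align*}
Here we used the Cauchy--Schwarz inequality, \eqref{eq:second}, and $|b_k|^2\leq\Gamma_k$. Summing over $k$ and $r$ completes the proof.
\end{proof}

\begin{theorem}[Average of the Condition Number]\label{thm:average}
For every unreduced unitary upper Hessenberg matrix there are $\omega_1,\ldots,\omega_{2N}$ in the open unit disc such that
\[
\kappa(u^t)=\frac12\sum_{l=1}^{2N}P_l(t),\qquad P_l(t)=\frac{1-|\omega_l|^2}{|e^{it}-\omega_l|^2}.
\]
In particular,
\[
\frac1{2\pi}\int_0^{2\pi}\kappa(u^t)\,dt=\frac{n^3-n}{6}.
\]
\end{theorem}
\begin{proof}
The number $\sigma_j(u^t)$ is the sum of the principal $j\times j$ minors of $D_tU$. Any $j$ of the integers $n+1-2k$ have a sum of modulus at most $n_j$. So $\sigma_j(u^t)$ is a trigonometric polynomial in $t$ of degree at most $n_j$. The same is true of its derivative with respect to $u_k$, which is $e^{in_kt}(\partial\sigma_j/\partial u_k)(u^t)$. Taking the determinant shows that $e^{iNt}\Delta(u^t)$ has degree at most $N$. Hence $\Delta(u^t)=q(e^{-it})$ for a polynomial $q$ of degree at most $2N$.

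By Lemma~\ref{lem:phase}, $q$ has no zeros on the unit circle, and its argument $\Psi(u^t)$ is periodic in $t$. So $q$ has no zeros in the disc either, and $q(z)=q(0)\prod_{l=1}^{2N}(1-\omega_lz)$ with $|\omega_l|<1$. The derivative of $\arg(1-\omega_le^{-it})$ is $(P_l(t)-1)/2$. Lemma~\ref{lem:phase} now gives the first formula, and each Poisson kernel $P_l$ has mean one.
\end{proof}

Theorem~\ref{thm:average} resembles the spectral averaging formulas for Jacobi matrices \cite{dms}, with the condition number taking the place of a spectral density. The following case shows that the averaging is necessary.

\begin{example}[The Case $n=3$]
Here $\sigma_1=u_1+\uB_1u_2+\uB_2u_3$ and $\sigma_2=u_3\overline\sigma_1$, so $\Delta=1-\uB_1\uB_2u_3$. Since $n_1=n_2=2$,
\[
\kappa(u^t)=4\re\frac1{1-\uB_1\uB_2u_3e^{-4it}} .
\]
If $v_1=v_2=\delta$, then $\kappa$ reaches $4/\delta^2$ when the first and last diagonal entries have the same argument. Its mean is $4$ for every $\delta$.
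\end{example}

\section{The Optimal Exponent}
\label{sec5}

In this section we show that, for most small $t$, every list close to the spectrum of $U^t$ has a small structured backward error. We then show that the resulting exponent cannot be improved in all dimensions.

\subsection{Most twists are well conditioned}
From now on the $v_k$ may have either sign. Changing the sign of a $v_k$ is a diagonal unitary similarity. At a point of $M$ with simple eigenvalues, $d\theta=(d\theta_1,\ldots,d\theta_n)$ maps the tangent space into $\{y\in\mathbb R^n:\sum_jy_j=0\}$. We need it to be well conditioned throughout a ball.

\begin{lemma}[Good Twists]\label{lem:good}
Let $U$ be unreduced and let $0<w\leq1/(2n^2)$. There is a set $\mathcal E\subset[0,2\pi]$ of measure at most $51n^3w$ with the following property. If $t\in[0,2\pi]\setminus\mathcal E$, then at every point of $M$ that has simple eigenvalues and is at distance less than $w$ from $u^t$, all $n-1$ singular values of $d\theta$ are at least $\sqrt w$.
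\end{lemma}
\begin{proof}
Let $\mathcal E$ be the set of $t$ for which $\int_{t-6w}^{t+6w}\kappa(u^s)\,ds\geq1/4$. By Theorem~\ref{thm:average} and Markov's inequality, its measure is at most $4\cdot12w\cdot2\pi N\leq51n^3w$.

Fix $t\notin\mathcal E$, and first consider a point $z$ in the ball with all $v_k>0$. The shortest geodesic $z(\tau)$ from $u^t$ to $z$ stays in the region $v_k>0$. Put $\Theta(z,s)=\Psi(z^s)+Ns$, so that $\partial_s\Theta=\kappa(z^s)>0$. If $\tau$ is arc length, Lemma~\ref{lem:phase} shows that $\Theta(z(\tau),s-3\tau)$ is nonincreasing in $\tau$ and that $\Theta(z(\tau),s+3\tau)$ is nondecreasing. Consequently,
\[
\int_{-3w}^{3w}\kappa(z^s)\,ds=\Theta(z,3w)-\Theta(z,-3w)\leq\Theta(u^t,6w)-\Theta(u^t,-6w)<\frac14 .
\]

Apply Theorem~\ref{thm:average} to $z$. Suppose that $|1-\omega_l|<w$ for some $l$. Then $y=1-|\omega_l|<w$ and $|\arg\omega_l|\leq2w$. On the interval $|s-\arg\omega_l|\leq y$ we have $P_l(s)\geq1/(4y)$. This interval alone contributes at least $1/4$ to the last integral, which is impossible. So $|1-\omega_l|\geq w$ for every $l$, and therefore $P_l(0)\leq4P_l(s)$ for $|s|\leq w$. Integrating and summing gives
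\[
\kappa(z)\leq\frac2w\int_{-w}^w\kappa(z^s)\,ds\leq\frac1{2w}.
\]

Now let $\sum_jf_j=0$, and let $\gamma$ be the length of the gradient of $h$ at $z$. On the $k$th sphere, the tangent vectors with $|\xi_k|=v_k$, and the one with $\xi_k=iu_k$, have length at most one. Inserting them in \eqref{eq:grad} and using \eqref{eq:diag} gives
\[
\|b(f)\|\leq\gamma/2,\qquad\sum_k|F_{kk}-F_{k+1,k+1}|^2\leq\gamma^2 .
\]
Hence $|F_{kk}-F_{11}|^2\leq n\gamma^2$ for all $k$. By \eqref{eq:kappa},
\[
\|f\|^2\leq\|F-F_{11}I\|_F^2\leq n^2\gamma^2+2\Gamma\leq\Big(n^2+\frac1{4w}\Big)\gamma^2\leq\frac{\gamma^2}{w}.
\]
Since the gradient of $h$ is $(d\theta)^Tf$, this is the claimed bound.

Replacing a negative $v_k$ by $|v_k|$ is a reflection of $M$ that preserves the eigenvalues and does not increase the distance from $u^t$. So the bound holds whenever all $v_k\neq0$. It extends by continuity to the remaining points with simple eigenvalues.
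\end{proof}

\subsection{Structured backward error after a twist}

\begin{theorem}[Structured Backward Error After a Twist]\label{thm:twist}
Let $U=U_1\cdots U_n$ with $n\geq2$, let $\epsilon>0$, and assume that $w=2n^{1/3}\epsilon^{2/3}\leq1/(2n^2)$. For all $t\in[0,2\pi]$ outside a set of measure at most $51n^3w$, every list $\Lambda$ with $\err(U^t,\Lambda)\leq\epsilon$ satisfies
\[
\eta(U,\Lambda)\leq n(t+w).
\]
\end{theorem}
\begin{proof}
Choose an unreduced $V=V_1\cdots V_n$ with $\|V-U\|_F\leq\epsilon/10$, and take $t$ outside the set given by Lemma~\ref{lem:good} for $V$. The Hoffman--Wielandt theorem, applied to $D_tV$ and $D_tU$, gives $\err(V^t,\Lambda)\leq1.1\epsilon$. Let $e^{i\theta_j}$ be the eigenvalues of $V^t$. We can write the numbers $\lambda/|\lambda|$ as $e^{i(\theta_j+y_j)}$ with $|y_j|\leq\sqrt2\,\epsilon$. Among the pairings that satisfy this bound, choose one that minimizes $\sum_jy_j^2$.

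The points $e^{i(\theta_j+sy_j)}$ are distinct for $0\leq s<1$. Indeed, they are distinct at $s=0$, so a collision of points $j$ and $l$ would force $s>0$ and $y_j\neq y_l$. Exchanging their targets would replace $y_j$ and $y_l$ by $sy_j+(1-s)y_l$ and $sy_l+(1-s)y_j$. This respects the bound and decreases the sum of squares.

Let $y_0$ be the mean of the $y_j$, and put $y'_j=y_j-y_0$. Then $\|y'\|\leq\sqrt{2n}\,\epsilon=w^{3/2}/2$. Starting from the point of $M$ that represents $V^t$, solve
\[
\frac{dz}{ds}=(d\theta)^\dagger y',
\]
where $\dagger$ denotes the pseudoinverse. Along the solution, the eigenvalue angles are $\theta_j+sy'_j$. By Lemma~\ref{lem:good}, the speed is at most $w/2$ as long as $z$ stays in the ball of radius $w$. For $s\leq s_0<1$, the solution is thus confined to a compact subset of that ball on which the eigenvalues are simple. It therefore exists on $[0,1)$ and has a limit at $s=1$, at distance at most $w/2$ from its starting point.

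This limit defines a unitary upper Hessenberg matrix $V'$ with eigenvalues $e^{i(\theta_j+y'_j)}$. Each core transformation has moved by at most $w/2$, so $\|V'-V^t\|\leq(n-1)w/2$. Let $S$ be a diagonal unitary matrix with $SV^tS^*=D_tV$, and put $U'=e^{iy_0}SV'S^*$. This matrix is unitary upper Hessenberg and has eigenvalues $\lambda/|\lambda|$. Since $\epsilon\leq w/2$,
\[
\|U'-U\|\leq\sqrt2\,\epsilon+\frac{(n-1)w}2+(n-1)t+\frac\epsilon{10}\leq n(t+w).
\]
The moduli of the $\lambda$ are within $\epsilon$ of one, which completes the proof.
\end{proof}

Theorem~\ref{thm:twist} covers all lists $\Lambda$ at once, so it requires no assumption on how the solver's errors depend on $t$. It leads to Algorithm~\ref{alg:twist}. Random perturbations have been used before to improve conditioning ahead of an eigensolver \cite{bgks}. The perturbation used here preserves the structure, depends on a single number, and costs $O(n)$ evaluations of sines and cosines. It leaves the $v_k$ unchanged, so it also applies when only their squares are stored.

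\begin{algorithm}
\caption{Twisted Unitary Eigensolver}\label{alg:twist}
\begin{algorithmic}
\REQUIRE $u_k$, $v_k$, a forward error bound $\epsilon$, a failure probability $p$
\STATE $w=2n^{1/3}\epsilon^{2/3}$
\STATE draw $t$ uniformly from $[0,\,51n^3w/p]$
\STATE $u_k=e^{ik(n-k)t}u_k$ for $k=1,\ldots,n-1$
\STATE compute the eigenvalues $\Lambda$ of the twisted matrix, for example as in \cite{eabq}
\RETURN $\Lambda$
\end{algorithmic}
\end{algorithm}

\begin{corollary}[Structured Backward Error of Algorithm~\ref{alg:twist}]\label{cor:twist}
Let $n\geq2$, $0<p<1$ and $104\,n^{13/3}\epsilon^{2/3}\leq p$. Assume that the computed list satisfies $\err(U^t,\Lambda)\leq\epsilon$. Then, with probability at least $1-p$,
\[
\eta(U,\Lambda)\leq104\,n^{13/3}\epsilon^{2/3}/p .
\]
\end{corollary}
\begin{proof}
The assumption on $\epsilon$ gives $51n^3w/p\leq1$ and $w\leq1/(2n^2)$. The exceptional set in Theorem~\ref{thm:twist} has probability at most $p$. Outside it, $\eta(U,\Lambda)\leq n(t+w)\leq52n^4w/p$.
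\end{proof}

Rounding $t$ and the twisted parameters perturbs $U^t$ by $O(n^2\mu)$, which can be included in $\epsilon$. With any backward stable solver we thus have $\epsilon=O(\mu)$ and $\eta=O(\mu^{2/3}/p)$. For $n\geq7$ and small $\mu$, this is smaller than the lower bound that Theorem~\ref{thm:accurate} imposes on the solver alone. The price is that the twist itself may move the eigenvalues by $(n-1)t$.

\subsection{A matching lower bound}
It remains to show that no further sacrifice of accuracy improves the exponent in all dimensions. A cluster of two eigenvalues is enough.

\begin{theorem}[Structured Backward Error of Arbitrary Answers]\label{thm:all}
For each $n\geq3$ there is $c>0$ such that, for $\mu\leq c$, there is a floating-point input $U$ for which every list $\Lambda$ of complex floating-point numbers satisfies
\[
\eta(U,\Lambda)\geq c\,\mu^{(2n-3)/(3n-5)} .
\]
\end{theorem}
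\begin{proof}
Put $m=n-1$ and $\delta=\mu^{1/(3m-2)}$. Choose $\beta\in[\delta^m,2\delta^m]$ with $2\beta\in\nu(\mathbb Z+\tfrac12)$. Let $U^0$ be given by Lemma~\ref{lem:embed} with $\ell=2$ and $d=0$, and let $U$ be obtained by rounding its parameters.

Suppose that $\eta(U,\Lambda)<r=c\,\delta^{2m-1}$, and let $U'$ attain this error. Since $m\geq2$, the rounding errors in the input are $O(\mu)=o(\delta^{2m-1})$. Increasing $r$ by this amount, we have $\|U'-U^0\|\leq r$ and $\rel(U^0,U')=O(r/\delta)$, where $r/\delta^{2m-1}$ is as small as we like when $c$ is small. The two eigenvalues of $H'$ differ by
\[
\sqrt{4\beta^2\big(1+O(r/\delta)\big)+O(r^2)}=2\beta+O\Big(\frac{\beta r}\delta+\frac{r^2}\beta\Big)=2\beta+O\Big(\frac{r}{\delta^{2m-1}}\,\mu\Big).
\]
For small $c$ this is at least $\nu/4$ away from $\nu\mathbb Z$. But both angles are $O(\delta^m)$, so Lemma~\ref{lem:grid} puts their difference within $O(\delta^mr+\delta^{3m})=o(\mu)$ of $\nu\mathbb Z$. This contradiction proves the theorem, since $\delta^{2m-1}=\mu^{(2n-3)/(3n-5)}$.
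\end{proof}

The exponent in Theorem~\ref{thm:all} decreases to $2/3$ as $n$ grows. Together with Corollary~\ref{cor:twist}, this shows that $2/3$ is the largest number $\omega$ for which structured backward error $O(\mu^\omega)$ is attainable in every dimension, even if the constant may depend arbitrarily on $n$.

\section{Conclusions}

We have determined the best dimension-independent exponent for the structured backward error of unitary upper Hessenberg eigensolvers that return floating-point eigenvalues. Among backward stable algorithms the exponent is zero. Among all algorithms it is $2/3$, and a random twist placed in front of a backward stable solver attains it with any fixed probability less than one. Some loss of accuracy is unavoidable. By Theorem~\ref{thm:accurate}, an algorithm with forward error at most $\mu^{1-a}$, $0<a\leq1/8$, cannot have a dimension-independent exponent larger than $4a$.

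Several quantitative questions remain open. For fixed $n\geq3$, our results place the optimal exponent between $2/3$ and $(2n-3)/(3n-5)$. We do not know whether the exponent $1/\lfloor(n-1)/3\rfloor$ or the factor $K^{-4}$ in Theorem~\ref{thm:accurate} is sharp. The factor $n^{13/3}$ has not been optimized, and we have not tested Algorithm~\ref{alg:twist} numerically. Finally, we proved the upper bound only in the unitary case. For symmetric tridiagonal matrices, the natural analogue of the twist is to add $t\operatorname{diag}(1,\ldots,n)$.

\end{document}
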